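# When Do Steeper Rewards Garble Ratings? Additive Manipulation Costs and Information Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Nguyen (2026) shows that a larger bonus for the top rating makes manipulable ratings less informative in Blackwell's order. That result requires a large bonus, costs that are neutral across qualities, and an extremal equilibrium selection. We prove a comparison for reward schedules of any size and shape, with no selection, that allows low-quality sellers to manipulate more cheaply in the likelihood-ratio order. It assumes that manipulation costs are additive along the scale. If a steeper schedule has an equilibrium in which credibility is nondecreasing in the rating, that equilibrium is unique and is a garbling of every equilibrium of the flatter schedule. Additivity is necessary: for every other cost function the comparison fails in some market. For top bonuses, we also treat equilibria in which a lower rating is more credible than the top. Under additive costs, these arise exactly above a single critical bonus, possibly infinite. Along extremal selections, a larger bonus can help only buyers whose purchase threshold lies between the credibility of the top and that of the most credible rating.

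## 1 Introduction

A platform that rewards high ratings gives sellers a reason to inflate them. Buyers who understand this can read each rating correctly and still learn less than before. The platform therefore needs to know whether a stronger reward costs information, and whether the answer depends on the decision buyers face.

Nguyen (2026, Theorem 3) answers this question for a bonus paid only at the top of the scale. When the bonus is so large that every manipulator goes straight to the top, a further increase garbles the rating system along the smallest or the largest equilibrium. For moderate bonuses, that paper reports a numerical decline in one measure of information. Its theorem does not cover badges at interior ratings or costs that depend on quality.

These cases are harder because ratings interact. Suppose a platform adds a badge at 4.8. Sellers from the bottom move up and dilute the ratings they enter. Other sellers may then find those ratings no longer worth the expense and move back toward their honest ones. The first movement hides differences between sellers, while the second can reveal them.

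Our main result shows that the first movement dominates under three conditions. Costs are additive, so a climb costs the sum of its steps. Low-quality sellers have weakly lower costs in the likelihood-ratio order. Finally, credibility is nondecreasing in the rating after the change. The new equilibrium is then unique, and it is a garbling of every equilibrium under every flatter reward schedule (Theorem 1). No shape restriction is placed on the cost distribution. Additivity is exactly the condition on the cost function that makes such a result possible (Theorem 2).

We then study top bonuses, allowing the top to be less credible than a lower rating. We compare extremal equilibria at all bonuses under additive costs, and at large bonuses under arbitrary costs. A larger bonus weakly hurts every buyer whose purchase threshold lies outside the range of the inversion. It is a garbling if the ratings that are more credible than the top keep their credibility (Theorem 3). Nguyen's garbling is a special case. Under additive costs, inversion begins at one critical bonus, and we give conditions under which the Blackwell ranking stops exactly there (Theorem 4).

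### 1.1 Related literature and contribution

The model is that of Nguyen (2026), extended to quality-dependent costs. From that paper we adapt the existence argument, the dominance argument in Lemma 2, and the ordering of extremal roots of a scalar equation. Our contribution is to compare equilibria in which intermediate ratings receive entrants and sellers move in both directions. We do not sharpen that paper's limit or rate results. The direction of our cost ordering agrees with He, Hollenbeck, and Proserpio (2022), who find that purchased reviews mostly promote low-quality products.

Frankel and Kartik (2019) show that higher stakes can reduce information when agents differ in both natural action and gaming ability. They obtain a Blackwell comparison in a $2\times2$ environment. They also obtain comparative statics in a linear-quadratic specification related to Fischer and Verrecchia (2000) and Bénabou and Tirole (2006). Frankel and Kartik (2022) show that steeper linear rules lower the correlation between data and type when gaming ability and type are nonnegatively correlated. The idea that flatter rewards preserve information comes from this literature. We establish it in Blackwell's order for any finite number of natural actions, a continuum of gaming abilities, and nonlinear rewards, under the three conditions above.

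Perez-Richet and Skreta (2022), Ball (2025), and Whitmeyer (2026) design the test, score, or classification, which we hold fixed. Additive costs are a case of the separable costs of Hardt et al. (2016). Our uniqueness proof examines the alternatives whose returns change most and least, a device familiar from demand systems with substitutes (see Berry, Gandhi, and Haile, 2013). Our use of cutoff decision rules is in the spirit of Lehmann (1988).

### 1.2 Scope and organization

Quality and prices are fixed, manipulation is upward, and buyers see only the displayed rating. The results concern information, not total welfare. Section 2 sets out the model, and Section 3 describes which sellers move. Section 4 contains the theorems, and Section 5 gives an example. Section 6 turns to policy. Proofs are in Appendices A and B.

## 2 Model

### 2.1 Sellers and manipulation costs

There is a unit mass of sellers, and ratings are $1,\dots,K$ with $K\ge2$. A seller has a quality $\theta\in\{\mathsf H,\mathsf L\}$, an honest rating $a$, and a cost parameter $\kappa>0$. We call $(a,\kappa)$ its *type* and $a$ its *origin*.

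The parameter $\kappa$ has a continuous distribution function $G$, with $G(0)=0$ and $0<G(x)<1$ for $x>0$. Write $p(\kappa)=\Pr(\mathsf H\mid\kappa)\in(0,1)$ and $\pi=\Pr(\mathsf H)$. Given $\theta$ and $\kappa$, the origin is $a$ with probability $h_\theta(a)>0$. The honest posterior is $\mu^0_a=\Pr(\mathsf H\mid a)$. The following assumption holds throughout.

**Assumption 1 (Ordered evidence).** The ratio $h_{\mathsf H}(a)/h_{\mathsf L}(a)$ is strictly increasing, and $p$ is nondecreasing.

The second condition says that low-quality sellers have lower costs in the likelihood-ratio order. Costs are *neutral* if $p$ is constant, which is Nguyen's case. For a nonempty interval $J$ of origins, let

$$
Q(J,\kappa)=\Pr(\mathsf H\mid a\in J,\kappa)=\frac{p(\kappa)h_{\mathsf H}(J)}{p(\kappa)h_{\mathsf H}(J)+[1-p(\kappa)]h_{\mathsf L}(J)}.
$$

By Assumption 1,

$$
Q(J,\kappa)\text{ is nondecreasing in }\kappa\text{ and in both endpoints of }J. \tag{1}
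$$

Displaying $k\ge a$ costs $\kappa C(a,k)$, where $C(a,a)=0$ and $C(a,\cdot)$ is strictly increasing.

**Definition 1.** Costs are *additive* if $C(a,k)=c_k-c_a$ for some $c_1<\dots<c_K$.

Steps may become more expensive near the top. Additivity requires only that the price of a step not depend on where the climb began. We impose it only where stated.

### 2.2 Returns and equilibrium

The platform announces rewards $r_1,\dots,r_K$. If buyers assign probability $\mu_k$ to high quality at rating $k$, the return to that rating is

$$
V_k=r_k+\rho D(\mu_k), \tag{2}
$$

where $\rho>0$ and $D:[0,1]\to\mathbb R$ is continuous and strictly increasing. We call $\mu_k$ the *credibility* of $k$.

Given any return vector $V$, type $(a,\kappa)$ displays the rating $\zeta(a,\kappa)\ge a$ that maximizes $V_k-\kappa C(a,k)$. Ties occur at finitely many values of $\kappa$, and we break them toward the lowest rating. These choices induce masses $m_k=\Pr(\zeta=k)$ and posteriors $\mu_k=\Pr(\mathsf H\mid\zeta=k)$. Every $m_k$ is positive because sellers with high enough costs stay put.

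**Definition 2.** An *equilibrium* is a return vector whose induced posteriors satisfy (2). It is *inversion-free* if $\mu_1\le\dots\le\mu_K$.

An equilibrium always exists (Appendix A). A rating *receives inflow* if a positive mass of sellers from lower origins display it. An equilibrium is *clean* if no rating below $K$ receives inflow. A schedule $r'$ is *steeper* than $r$ if $r'-r$ is nondecreasing. Adding or enlarging a badge at any threshold makes a schedule steeper.

## 3 Which sellers move

Under additive costs, every seller who reaches rating $k$ faces the same remaining problem. Define

$$
x_k=\max\Big\{0,\ \max_{l>k}\frac{V_l-V_k}{c_l-c_k}\Big\}\quad(k<K),\qquad x_K=0.
$$

Let $J_k(\kappa)=\{a\le k:\zeta(a,\kappa)\ge k\}$ be the set of origins that reach $k$ at cost parameter $\kappa$.

**Lemma 1 (Stopping and selection).** *Let costs be additive, and fix any return vector.*

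*(i) $\zeta(a,\kappa)=\min\{k\ge a:\kappa\ge x_k\}$. Hence $\zeta$ is nondecreasing in $a$ and nonincreasing in $\kappa$.*

*(ii) $J_k(\kappa)$ is an interval ending at $k$. If $\kappa<x_k$, every nonempty initial segment $J$ of it satisfies $Q(J,\kappa)\le\mu_k$.*

*(iii) For every $y$, the sellers who display $k$ and have $\kappa<y$ have high-quality share at most $\mu_k$, if their mass is positive.*

The cheapest manipulators at a rating include those who came farthest. They are its worst group, and they are the first to leave when higher ratings become more attractive.

**Lemma 2 (Where inversions can occur).** *Let costs be additive. For any return vector, $V_k\le V_{k-1}$ implies $\mu_k>\mu_{k-1}$. In equilibrium, therefore, $r_k\le r_{k-1}$ implies $\mu_k>\mu_{k-1}$.*

For additive costs, this carries Theorem 1 of Nguyen (2026) beyond neutrality.

Lemma 1 suggests that upward movement destroys information. It does not settle the equilibrium comparison, because a steeper reward need not make returns steeper once beliefs adjust. Some sellers may *retreat*, meaning that they display a lower rating after the change than before it. The main work is to control these sellers.

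## 4 The value of ratings to buyers

### 4.1 Comparing two rating systems

For a continuous convex function $B$ on $[0,1]$, the value of ratings is $I_B=\sum_km_kB(\mu_k)-B(\pi)$. Consider in particular a buyer who receives $\mathbf 1_{\{\theta=\mathsf H\}}-t$ from a purchase, so that $t$ is the purchase threshold. Relative to always buying, this buyer gains

$$
U(t)=\sum_km_k(t-\mu_k)_+=t-\pi+\sum_km_k(\mu_k-t)_+ . \tag{3}
$$

When comparing equilibria $e$ and $e'$, we put primes on all objects belonging to $e'$. We call $e'$ a *garbling* of $e$ if one stochastic matrix transforms the rating distribution of $e$ into that of $e'$ for both qualities. With two qualities, the following are equivalent (Blackwell, 1953): $e'$ is a garbling of $e$; $I'_B\le I_B$ for every continuous convex $B$; and $U'\le U$ on $[0,1]$.

### 4.2 Steeper rewards reduce information

**Theorem 1 (Information loss from steeper rewards).** *Let costs be additive and let $r'$ be steeper than $r$. Let $e$ be any equilibrium under $r$, and let $e'$ be an inversion-free equilibrium under $r'$.*

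*(i) $e'$ is the only equilibrium under $r'$.*

*(ii) $e'$ is a garbling of $e$.*

*(iii) Suppose also that $G$ is strictly increasing on $(0,\infty)$, $r$ is nondecreasing, $r'-r$ is not constant, and $\mu'$ is strictly increasing. Then $I'_B<I_B$ for every continuous strictly convex $B$.*

The old equilibrium may contain inversions, and the old schedule may have several equilibria. Nothing is assumed about schedules between $r$ and $r'$.

The proof rests on a fact about retreats. Sellers retreat from a rating only if its credibility has fallen, and all entrants to that rating have lower costs than they do. Bayes' rule then bounds the information that retreats reveal by the information that entrants hide. We apply this bound from the top of the scale downward, separately for each lower tail of the cost distribution.

The next result shows that no larger class of cost functions supports the comparison.

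**Theorem 2 (Additivity is necessary).** *Fix $K\ge3$ and a cost function that is not additive. There are a neutral market with $D(\mu)=\mu$ and top bonuses $0<\Delta_1<\Delta_2$ with the following properties. Every equilibrium at either bonus has strictly increasing credibility, and no equilibrium at $\Delta_2$ is a garbling of any equilibrium at $\Delta_1$.*

Without additivity, the honest residents of some rating and its entrants leave for the top at different cost cutoffs. For a suitable cost distribution, a larger bonus removes almost only honest residents. Separating them from the entrants helps some buyers.

### 4.3 Top bonuses and inversions

A top bonus is the schedule $r_k=\Delta\mathbf 1_{\{k=K\}}$. Write $v=V_K$ for the top return, and put

$$
\overline D=D(1)-D(0),\qquad \Delta_0=\rho\overline D\max_{a<k<K}\frac{C(a,K)}{C(a,k)},
$$

with $\Delta_0=0$ if $K=2$.

**Theorem 3 (Top bonuses).** *Let $e$ and $e'$ be top-bonus equilibria with $v\le v'$. Assume either (A) that costs are additive, or (B) that costs are arbitrary and both equilibria are clean.*

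*(i) Almost no seller retreats, and $\mu'_k\ge\mu_k$ for every $k<K$.*

*(ii) $U'(t)\le U(t)$ unless $\mu'_K<t<\max_k\mu'_k$.*

*(iii) If $\mu'_k=\mu_k$ for every $k$ with $\mu'_k>\mu'_K$, then $e'$ is a garbling of $e$. Under neutrality, it suffices that those ratings receive no inflow in $e$.*

*Moreover, the smallest and largest equilibrium top returns exist and are strictly increasing in the bonus. This holds on $[0,\infty)$ for additive costs. For arbitrary costs it holds on $(\Delta_0,\infty)$, where every equilibrium is clean.*

Under neutrality, case (B) of part (iii) is the garbling in Nguyen's Theorem 3(i). Part (ii) describes what remains of that comparison when the bonus is moderate or low-quality sellers have lower costs.

Under additive costs, we can also locate the onset of inversion. Let $\bar\mu=\lim_{\kappa\to\infty}Q(\{K-1\},\kappa)$, which equals $\mu^0_{K-1}$ under neutrality.

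**Theorem 4 (The critical bonus).** *Let costs be additive. There is $\Delta^\dagger\in(0,\infty]$, finite exactly when $\bar\mu>\pi$, with the following properties.*

*(i) At every top bonus $0\le\Delta\le\Delta^\dagger$, equilibrium is unique and inversion-free. Within this range, raising the bonus garbles the rating system.*

*(ii) At every $\Delta>\Delta^\dagger$, every equilibrium has $\mu_{K-1}>\mu_K$.*

*(iii) Let $G$ be strictly increasing on $(0,\infty)$, and let $e$ be an equilibrium at a bonus $\Delta\ge\Delta^\dagger$. Suppose that $K-1$ receives inflow in $e$ or that $p$ is strictly increasing. Then no top-bonus equilibrium with a higher top return is a garbling of $e$.*

If $\bar\mu\le\pi$, the Blackwell ranking therefore holds over all bonuses. If $\bar\mu>\pi$ and both $G$ and $p$ are strictly increasing, it holds up to $\Delta^\dagger$ and fails between any two higher bonuses on either extremal selection. In that case the sellers left at $K-1$ become an ever better group, and a sufficiently demanding buyer benefits.

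## 5 Numerical illustration

Take three ratings with honest masses $(0.4,0.4,0.2)$ and honest posteriors $(0.1,0.7,0.9)$. Costs are neutral, $c=(0,1,2)$, and $G(x)=1-e^{-x}$. Let $D(\mu)=\mu$ and $\rho=5$. While rating 2 receives inflow, equilibria can be indexed by $\mu_2$:

$$
e^{-x_2}=\frac{\mu_2-0.1}{2\mu_2-0.8}\,e^{-5(\mu_2-0.1)},\qquad
\mu_3=0.4+\frac{0.1}{1-0.8e^{-x_2}},\qquad
\Delta=x_2+5(\mu_2-\mu_3).
$$

| Case | $\Delta$ | $\mu_2$ | $\mu_3$ | $m_3$ |
|---|---|---|---|---|
| No reward | 0 | 0.455 | 0.577 | 0.565 |
| Critical bonus | 1.55 | 0.521 | 0.521 | 0.830 |
| Inversion with inflow | 2.73 | 0.600 | 0.509 | 0.918 |
| Inflow ends | 3.98 | 0.700 | 0.504 | 0.960 |

The bonus is increasing in $\mu_2$. In a clean equilibrium both cutoffs are at least 3, so $|d\mu_3/dv|\le0.6e^{-3}/0.96<1/\rho$. Equilibrium is therefore unique at every bonus.

Nguyen's sufficient bound equals 6 here, and our results classify all smaller bonuses. Information falls in Blackwell's order until about 1.55. Starting from any bonus between this value and about 3.98, every increase helps some buyer. From about 3.98 onward, the Blackwell ranking resumes.

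## 6 Implications for rating policy

### 6.1 Avoiding inversion does not preserve information

Nguyen (2026, Proposition 1) proposes replacing the reward by exposure proportional to $A(\mu_k)$, where $A$ is positive, continuous, and nondecreasing. That rule prevents inversions, but its effect on information was left unranked.

**Corollary 1.** *Let costs be additive. Without rewards there is a unique equilibrium $e^0$. Each of the following is a garbling of $e^0$:*

*(i) any inversion-free equilibrium under a nondecreasing reward schedule;*

*(ii) any equilibrium under the credibility-linked exposure rule;*

*(iii) the equilibrium without rewards at any $\rho'>\rho$.*

Paying for credibility raises the stakes of appearing credible. With additive costs, equal exposure is therefore the most informative member of this family of rules.

### 6.2 Limits of the mechanism

The direction of the cost ordering matters. Suppose instead that $p(\kappa)\to0$ as $\kappa\to\infty$, and take $K=2$. As the bonus grows, $\mu_1$ tends to zero. Large-bonus equilibria are then inversion-free, but they produce a posterior below any that occurs without a reward. They cannot be garblings of that equilibrium.

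The review-averaging technology in Nguyen's numerical example is not additive. Case (B) of Theorem 3 applies to it. Theorem 2 shows that a ranking at moderate bonuses would need further restrictions on the market, and we do not determine whether that particular example satisfies them.

## 7 Conclusion

Suppose manipulation costs are additive and low-quality sellers have weakly lower costs in the likelihood-ratio order. Then any steeper reward that leaves ratings correctly ordered also makes them weakly less useful for every decision. No other cost function guarantees this in all markets. Once the top rating loses its lead in credibility, a higher top return can help some buyers, but only those whose purchase threshold lies within the inversion.

## Appendix A. Equilibrium foundations

For a set $A$ of types, let $A^\kappa=\{a:(a,\kappa)\in A\}$ be its *section* at $\kappa$, and let $A_{<y}=A\cap\{\kappa<y\}$. Define

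$$
\Gamma_t(A)=\mathbb E\big[(t-\mathbf 1_{\{\theta=\mathsf H\}})\mathbf 1_A\big].
$$

This is additive over disjoint sets and nondecreasing in $t$. If the sections are intervals, then

$$
\Gamma_t(A)=\int\Pr(a\in A^\kappa\mid\kappa)\,[t-Q(A^\kappa,\kappa)]\,dG(\kappa),
$$

where empty sections contribute zero. Hence $\Gamma_t(A)\ge0$ whenever every nonempty section has $Q\le t$. For $E_k=\{\zeta=k\}$, we have $\Gamma_t(E_k)=m_k(t-\mu_k)$.

We also use $\psi_a(x)=\Pr(\mathsf H\mid a,\kappa\ge x)$, whose odds are

$$
\frac{h_{\mathsf H}(a)}{h_{\mathsf L}(a)}\cdot\frac{\int_x^\infty p\,dG}{\int_x^\infty(1-p)\,dG}.
$$

It is strictly increasing in $a$, and continuous and nondecreasing in $x$.

### Existence

Outside finitely many values of $\kappa$, each type's choice is locally constant in $V$. By dominated convergence and positivity of the masses, the induced posteriors are continuous in $V$. Composing with (2) gives a continuous map of $[0,1]^K$ into itself. Brouwer's theorem supplies a fixed point.

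### Proof of Lemma 1

The seller maximizes $V_k-\kappa c_k$ over $k\ge a$. The inequality $\kappa\ge x_k$ says that no higher rating is strictly better than $k$. It holds at the lowest maximizer and fails at every feasible rating below it. This proves (i).

Thus $J_k(\kappa)=\{a\le k:\kappa<x_i\text{ for all }a\le i<k\}$. This is an interval ending at $k$ whose left endpoint is nondecreasing in $\kappa$. By (1), the function

$$
\beta_k(\kappa)=Q(J_k(\kappa),\kappa)
$$

is nondecreasing. The section of $E_k$ is $J_k(\kappa)$ for $\kappa\ge x_k$ and is empty otherwise. So $\mu_k$ is a weighted average of $\beta_k$ over $\kappa\ge x_k$. Truncating this average from above cannot raise it, which proves (iii). For $\kappa<x_k$ and an initial segment $J$, we have $Q(J,\kappa)\le\beta_k(\kappa)\le\mu_k$, which proves (ii). ∎

### Proof of Lemma 2

If $V_k\le V_{k-1}$, every lower origin strictly prefers $k-1$ to $k$. No lower origin displays $k$, so Lemma 1(i) gives $x_{k-1}\le x_k$.

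Sellers from origin $a$ who display $k-1$ have costs in an interval starting at $x_{k-1}$. Their high-quality share is thus at most $\psi_a(x_{k-1})$. Therefore

$$
\mu_{k-1}\le\psi_{k-1}(x_{k-1})\le\psi_{k-1}(x_k)<\psi_k(x_k)=\mu_k.
$$

In equilibrium, $r_k\le r_{k-1}$ and $\mu_k\le\mu_{k-1}$ would give $V_k\le V_{k-1}$, contradicting what we have just shown. ∎

## Appendix B. Proofs of the information results

### Three comparison lemmas

Let $e,e'$ be equilibria under $r,r'$. Put $R=r'-r$ and $W=V'-V$. By (2),

$$
W_k-R_k\text{ has the sign of }\mu'_k-\mu_k. \tag{B.1}
$$

Adding a type's two optimality conditions gives

$$
\zeta=i\ne l=\zeta'\quad\Longrightarrow\quad W_l>W_i. \tag{B.2}
$$

The inequality is strict because the tie-breaking rule makes one of the two conditions strict. Let $N_k=\{\zeta=k>\zeta'\}$ be the set of types that retreat from $k$.

In Lemmas B.1–B.3, costs are additive, and $n\le K$ is such that $R$ and $\mu'$ are both nondecreasing on $\{1,\dots,n\}$.

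**Lemma B.1.** *Let $k\le n$.*

*(i) If $E_k\subseteq E'_k$, then $\mu'_k\le\mu_k$. This part does not use the monotonicity of $R$.*

*(ii) Every nonempty section of $N_k$ has $Q\le\mu_k$. If $E'_k\subseteq E_k$, then $\mu'_k\ge\mu_k$.*

*Proof.* We begin with (ii). A nonempty section of $N_k$ is $\{a\in J_k(\kappa):\zeta'(a,\kappa)<k\}$, an initial segment of $J_k(\kappa)$. Let $j$ be its largest element. The rating $j'=\zeta'(j,\kappa)$ satisfies $j\le j'<k$ and $\zeta'(j',\kappa)=j'$. It thus lies in the section, so $j'=j$.

Hence type $(j,\kappa)$ moves from $k$ to $j$, we have $\kappa<x_j$, and the section equals $J_j(\kappa)$. Lemma 1(ii) gives $Q\le\mu_j$. By (B.2),

$$
\rho[D(\mu_k)-D(\mu_j)]>R_k-R_j+\rho[D(\mu'_k)-D(\mu'_j)]\ge0,
$$

so $\mu_j<\mu_k$. This proves the first claim.

The set $E_k\setminus E'_k$ is the disjoint union of $(E_k)_{<x'_k}$ and $N_k\cap\{\kappa\ge x'_k\}$. Lemma 1(iii) and the first claim give $\Gamma_{\mu_k}(E_k\setminus E'_k)\ge0$. If $E'_k\subseteq E_k$, then $\Gamma_{\mu_k}(E_k)=0$ implies $\Gamma_{\mu_k}(E'_k)\le0$. That is, $\mu'_k\ge\mu_k$.

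For (i), exchange the equilibria in the description of sections. Each nonempty section of $\{\zeta'=k>\zeta\}$ equals $J'_j(\kappa)$ for some $j<k$ with $\kappa<x'_j$. It therefore has $Q\le\mu'_j\le\mu'_k$. The same decomposition gives $\Gamma_{\mu'_k}(E'_k\setminus E_k)\ge0$. If $E_k\subseteq E'_k$, then $\Gamma_{\mu'_k}(E_k)\le0$, so $\mu_k\ge\mu'_k$. ∎

**Lemma B.2.** *(i) If $j\le n$ and $x'_j<x_j$, then $W_j\le R_j$.*

*(ii) If $j<i\le n$ and $x'_i>\max\{x_i,x'_j\}$, then $W_i\ge R_j$.*

*Proof.* For (i), let $j$ be the smallest counterexample. Then $\mu'_j>\mu_j$, so Lemma B.1(i) provides a type in $E_j\setminus E'_j$. Its cost satisfies $\kappa\ge x_j>x'_j$, so its new rating is some $i<j$. It stops at $i$ in $e'$ and passes $i$ in $e$, so $x'_i\le\kappa<x_i$. By (B.2), $W_i>W_j>R_j\ge R_i$. Thus $i$ is a smaller counterexample.

For (ii), fix $j$ and let $i>j$ be the smallest counterexample. Then $W_i<R_j\le R_i$, so $\mu'_i<\mu_i$. Lemma B.1(ii) provides a type $(a,\kappa)\in E'_i\setminus E_i$. Since $\kappa\ge x'_i>x_i$, its old rating is some $h<i$. Since $\kappa>x'_j$, it cannot pass $j$ in $e'$, so $j<a\le h$. It passes $h$ in $e'$, so $x'_h>\kappa\ge\max\{x_h,x'_j\}$. By (B.2), $W_h<W_i<R_j$. Thus $h$ is a smaller counterexample. ∎

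**Lemma B.3.** *Suppose $l\le n$ and a type with cost $\kappa$ belongs to $N_l$. Then $\mu'_l<\mu_l$ and $x'_l\le\kappa$. Moreover, every type in $E'_l\setminus E_l$ has cost below $\kappa$.*

*Proof.* Let $j<l$ be the retreating type's new rating, so that $x'_j\le\kappa<x_j$. By (B.2) and Lemma B.2(i),

$$
W_l<W_j\le R_j\le R_l.
$$

Hence $\mu'_l<\mu_l$. Lemma B.2(ii) then gives $x'_l\le\max\{x_l,x'_j\}\le\kappa$.

Suppose $(a,\tilde\kappa)\in E'_l\setminus E_l$ has $\tilde\kappa\ge\kappa$. Since $\tilde\kappa\ge x_l$, its old rating is some $h<l$. Since $\tilde\kappa\ge x'_j$, we have $j<a\le h$. Also $x'_h>\tilde\kappa\ge\max\{x_h,x'_j\}$. Lemma B.2(ii) gives $W_h\ge R_j>W_l$, contradicting (B.2). ∎

One more observation needs only additivity. A nonempty section of $\{\zeta\le k<\zeta'\}$ is an initial segment of $J'_k(\kappa)$ at a cost $\kappa<x'_k$. By Lemma 1(ii),

$$
\text{every nonempty section of }\{\zeta\le k<\zeta'\}\text{ has }Q\le\mu'_k. \tag{B.3}
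$$

### Proof of Theorem 1

The comparison lemmas apply with $n=K$. We first prove uniqueness, then compare cutoff purchase rules, and finally treat equality.

**Part (i).** Take $r=r'$, so that $R=0$. At a minimizer $k$ of $W$, (B.2) gives $E'_k\subseteq E_k$. Lemma B.1(ii) and (B.1) then give $W_k\ge0$. At a maximizer, $E_k\subseteq E'_k$, and Lemma B.1(i) gives $W_k\le0$. Hence $V=V'$.

**Part (ii).** Set $\mu'_0=0$ and $\mu'_{K+1}=1$. For $0\le k\le K$ and $y\in[0,\infty]$, define

$$
\Psi_k(y,t)=\Gamma_t(\{\zeta'\le k\}_{<y})-\Gamma_t(\{\zeta\le k\}_{<y}).
$$

We claim that

$$
\Psi_k(y,t)\le0\quad\text{for all }y\text{ and all }t\in[\mu'_k,\mu'_{k+1}]. \tag{B.4}
$$

This suffices. The intervals cover $[0,1]$, and on the $k$th interval the case $y=\infty$ gives

$$
U'(t)=\Gamma_t(\{\zeta'\le k\})\le\Gamma_t(\{\zeta\le k\})\le U(t). \tag{B.5}
$$

Both $\Psi_0$ and $\Psi_K$ vanish. We use downward induction. Let $1\le k<K$, suppose (B.4) holds at $l=k+1$, and put $s=\mu'_l$. In particular, $\Psi_l(\cdot,s)\le0$. Note that

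$$
\Psi_l(y,s)-\Psi_k(y,s)=\Gamma_s((E'_l)_{<y})-\Gamma_s((E_l)_{<y}). \tag{B.6}
$$

*Step 1: $\Psi_k(y,s)\le0$ for every $y$.* There are three cases.

First, let $y\le x_l$. The last term of (B.6) vanishes, and the preceding term is nonnegative by Lemma 1(iii). Thus $\Psi_k(y,s)\le\Psi_l(y,s)\le0$.

Second, let $y>x_l$, and suppose no type in $N_l$ has cost below $y$. A type with $\kappa\ge x_l$ and $\zeta'\le k<\zeta$ has origin at most $k$, so it has $\zeta=l$ and lies in $N_l$. Hence $\{\zeta'\le k\}\subseteq\{\zeta\le k\}$ at costs in $[x_l,y)$. By (B.3) and $\mu'_k\le s$, these costs contribute a nonpositive amount. Thus $\Psi_k(y,s)\le\Psi_k(x_l,s)\le0$.

Third, suppose some type in $N_l$ has cost below $y$. Write $X=E'_l\setminus E_l$, $Y=E_l\setminus E'_l$, and $S=E_l\cap E'_l$. Lemma B.3 gives $s<\mu_l$, $x'_l<y$, and $X_{<y}=X$. The types in $Y$ with $\kappa\ge y$ therefore belong to $N_l$. By Lemma B.1(ii), they contribute a nonnegative amount to $\Gamma_{\mu_l}(Y)$. Using $\Gamma_s(E'_l)=0=\Gamma_{\mu_l}(E_l)$, we obtain

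$$
\Gamma_s(X)=-\Gamma_s(S)\ \ge\ -\Gamma_{\mu_l}(S)=\Gamma_{\mu_l}(Y)\ \ge\ \Gamma_{\mu_l}(Y_{<y})\ \ge\ \Gamma_s(Y_{<y}).
$$

The right side of (B.6) equals $\Gamma_s(X)-\Gamma_s(Y_{<y})$. Again $\Psi_k(y,s)\le\Psi_l(y,s)\le0$.

*Step 2: lowering the threshold.* Let $t\in[\mu'_k,s)$. The sections of $\{\zeta\le k\}$ and $\{\zeta'\le k\}$ are $\{1,\dots,u(\kappa)\}$ and $\{1,\dots,u'(\kappa)\}$, where $u,u'\ge0$ are nondecreasing. Let $T=\{\kappa:u(\kappa)\ne u'(\kappa)\}$.

For $\kappa\in T$, the two sections differ by an interval whose endpoints are nondecreasing in $\kappa$. Let $w(\kappa)$ be its conditional probability and $q(\kappa)$ its value of $Q$. By (1), $q$ is nondecreasing on $T$. With $d\nu=\operatorname{sgn}(u'-u)\,w\,dG$,

$$
\Psi_k(y,\tau)=\int_{T\cap(0,y)}(\tau-q)\,d\nu\qquad\text{for every }\tau.
$$

Where $u'<u$, (B.3) gives $q\le\mu'_k\le t$. Hence $\nu$ is nonnegative where $q>t$, and those costs contribute a nonpositive amount to $\Psi_k(y,t)$. Dropping them gives

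$$
\Psi_k(y,t)\le\int_{T\cap(0,y)}\phi\,(s-q)\,d\nu,\qquad
\phi=\begin{cases}\dfrac{t-q}{s-q}&\text{if }q<t,\\[4pt]0&\text{otherwise.}\end{cases}
$$

The weight $\phi$ lies in $[0,1]$ and is nonincreasing on $T$. For each $\lambda\in(0,1)$, the set $T\cap(0,y)\cap\{\phi>\lambda\}$ therefore equals $T\cap(0,y_\lambda)$ for some $y_\lambda$, up to one point. Since $\nu$ has no atoms, Fubini's theorem shows that the last integral equals $\int_0^1\Psi_k(y_\lambda,s)\,d\lambda$. This is nonpositive by Step 1, and the induction is complete.

**Part (iii).** Suppose $I'_B=I_B$ for a strictly convex $B$. Under the garbling, the new posterior is a conditional expectation of the old one. Equality in Jensen's inequality makes their distributions equal, so $U=U'$.

Equality in (B.5) then requires $\mu_i\le t$ for $i\le k$ and $\mu_i\ge t$ for $i>k$, at every $t\in[\mu'_k,\mu'_{k+1}]$. Taking the endpoints gives $\mu=\mu'$. These posteriors are distinct, so $m=m'$ as well.

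Now $W=R$ is nondecreasing, and (B.2) excludes retreats. Since $m=m'$, almost no seller moves. However, $V$ is strictly increasing, and $R_{k+1}>R_k$ for some $k$, so $x'_k>x_k$. The origin-$k$ sellers with costs in $[x_k,x'_k)$ move and have positive mass. This is a contradiction. ∎

### Proof of Theorem 2

We choose one cost level at which an intermediate rating is diluted and another at which its honest residents leave. We then build a market in which other movements are negligible.

**Two cost levels.** If $C(a,K)=C(a,z)+C(z,K)$ for all $a<z<K$, then costs are additive with $c_k=-C(k,K)$. We may thus fix $a<z<K$ with

$$
\delta:=C(a,K)-C(a,z)\ne C(z,K).
$$

Choose $\Delta>0$ so small that $\kappa_2=\Delta/C(z,K)$ and $\Delta/\delta$ are both below $1/C(a,z)$. Choose $\kappa_1$ strictly between their maximum and $1/C(a,z)$.

Consider reference returns equal to $1$ below $z$, to $2$ on $\{z,\dots,K-1\}$, and to $2+\Delta$ at $K$. Types $(a,\kappa_1)$ and $(z,\kappa_1)$ have the unique best choice $z$. Type $(a,\kappa_2)$ has a unique best choice in $\{z,K\}$, because $\kappa_2\ne\Delta/\delta$. Type $(z,\kappa_2)$ has exactly the best choices $z$ and $K$.

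Fix $0<\Delta_1<\Delta<\Delta_2$ so close to $\Delta$ that the first three choices remain uniquely optimal. Type $(z,\kappa_2)$ then chooses $z$ at $\Delta_1$ and $K$ at $\Delta_2$. All eight choices are strict. For some $\eta>0$, they persist whenever costs change by at most $\eta$, returns at $z$ and $K$ change by at most $\eta$, and other returns rise by at most $\eta$. Take $\eta$ small enough that the intervals $[\kappa_i-\eta,\kappa_i+\eta]$ are positive and disjoint.

**The market.** Let $\rho=3$. Choose strictly increasing honest posteriors in $(0,1)$, with $3\mu^0_k$ within $\eta/2$ of $1$ for $k<z$ and of $2$ for $k\ge z$. Give each origin outside $\{a,z,K\}$ mass $\varepsilon^2$. Give the remaining three origins a common mass $f$, which tends to $1/3$ as $\varepsilon\to0$. These data determine $\pi$ and $h_\theta$.

Let costs be neutral. The distribution $G$ spreads mass $\varepsilon$ uniformly over each of the two intervals and gives weight $\varepsilon^4$ to an exponential distribution. It spreads the rest over an interval of costs too high for any manipulation to pay at either bonus.

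**Its equilibria.** Consider any equilibrium at either bonus, with $\varepsilon$ small. At most a fraction $3\varepsilon$ of each origin moves, so $\mu_k=\mu^0_k+O(\varepsilon)$ for $k\in\{a,z,K\}$. Neutrality gives $\mu_k\le\mu^0_k$ for every $k$. The eight choices therefore hold throughout the two cost intervals.

Each rating outside $\{a,z,K\}$ then has inflow $O(\varepsilon^3)$ and resident mass at least $\varepsilon^2(1-3\varepsilon)$. Hence $\mu_k=\mu^0_k+O(\varepsilon)$ for every $k$, uniformly over equilibria, and credibility is strictly increasing.

Take $e$ at $\Delta_1$ and $e'$ at $\Delta_2$, and put $t=\mu_z$. In $e$, rating $z$ contains mass at least $f\varepsilon$ from origin $a$, so $\mu^0_z-t\ge f\varepsilon(\mu^0_z-\mu^0_a)$. Up to mass $O(\varepsilon^3)$, the set $\{\zeta'\le z\}$ is $\{\zeta\le z\}$ without the origin-$z$ sellers whose costs lie within $\eta$ of $\kappa_2$. Therefore

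$$
U'(t)-U(t)\ge\Gamma_t(\{\zeta'\le z\})-\Gamma_t(\{\zeta\le z\})\ge f^2(\mu^0_z-\mu^0_a)\varepsilon^2-O(\varepsilon^3).
$$

This is positive for small $\varepsilon$, so $e'$ is not a garbling of $e$. ∎

### Proof of Theorem 3

We treat the two cases separately for parts (i) and (ii). The arguments also apply to negative bonuses, which we allow as an auxiliary device.

**Parts (i) and (ii), case (A).** By Lemma 2, the comparison lemmas apply with $n=K-1$, and $R_k=0$ for $k<K$. Since $W_K\ge0$, a negative minimum of $W$ would occur at some $k<K$. There (B.2) gives $E'_k\subseteq E_k$, and Lemma B.1(ii) gives $W_k\ge0$. Thus $W\ge0$, so $\mu'_k\ge\mu_k$ for $k<K$.

A retreat from $l$ to $j$ would imply $x'_j<x_j$. Then (B.2) and Lemma B.2(i) would give $W_l<W_j\le0$. Hence no type retreats.

Let $t\le\mu'_K$, and let $k$ be the number of ratings $i<K$ with $\mu'_i\le t$. If $k=0$, then $U'(t)=0$. Otherwise, the absence of retreats and (B.3) give

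$$
U'(t)=\Gamma_t(\{\zeta'\le k\})\le\Gamma_t(\{\zeta\le k\})\le U(t).
$$

For $t\ge\max_k\mu'_k$, equation (3) gives $U'(t)=t-\pi\le U(t)$.

**Parts (i) and (ii), case (B).** In a clean equilibrium, rating $k<K$ consists of the origin-$k$ sellers with costs above a cutoff $x$, up to a null set. This cutoff solves

$$
C(k,K)\,x=[v-\rho D(\psi_k(x))]_+. \tag{B.7}
$$

The left side is strictly increasing in $x$, and the right side is continuous and nonincreasing. So there is a unique solution, which is continuous and nondecreasing in $v$. This proves (i) and gives $m'_k\le m_k$ for $k<K$.

For $t\le\mu'_K$, the sum $U'(t)=\sum_{k<K}m'_k(t-\mu'_k)_+$ is at most $U(t)$ term by term. Thresholds $t\ge\max_k\mu'_k$ are handled as in case (A).

**Part (iii).** Every $k$ with $\mu'_k>\mu'_K$ has $m'_k\le m_k$. In case (B) this was just shown. In case (A) it follows from $W_k=0=\min W$ and (B.2). For $t>\mu'_K$, only these ratings contribute to $\sum_km'_k(\mu'_k-t)_+$, and their posteriors are unchanged. So (3) gives $U'(t)\le U(t)$, and part (ii) covers the other thresholds. Under neutrality, a rating $k<K$ without inflow in $e$ satisfies $\mu^0_k=\mu_k\le\mu'_k\le\mu^0_k$.

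**Extremal selections.** With additive costs, fix $V_K=v$ and apply the existence argument to the lower ratings. The outcome is an equilibrium for some real bonus. Part (i), applied in both directions, shows that it is unique given $v$. Its posterior vector has a closed graph and lies in a compact set, so it is continuous in $v$. Write $b(v)$ for its top posterior.

With arbitrary costs, choosing an intermediate target $a<k<K$ requires, whatever the beliefs,

$$
\frac{\Delta-\rho\overline D}{C(a,K)-C(a,k)}\le\kappa\le\frac{\rho\overline D}{C(a,k)}.
$$

This is impossible for $\Delta>\Delta_0$. In this case, let $b(v)$ be the top posterior generated by the cutoffs in (B.7). It is again continuous.

In both cases, equilibria at $\Delta$ correspond to roots of

$$
\Phi(v):=v-\rho D(b(v))=\Delta.
$$

We finish with Nguyen's argument. The function $\Phi$ is continuous and $\Phi(v)-v$ is bounded, so each root set is nonempty and compact. Let $\Delta'>\Delta$. Up to the smallest root for $\Delta$ we have $\Phi\le\Delta$, so all roots for $\Delta'$ lie to its right. The intermediate value theorem also gives a root for $\Delta'$ to the right of the largest root for $\Delta$. ∎

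### Proof of Theorem 4

We use the continuous family of equilibria indexed by $v$ in the preceding proof. Let $\mathcal I$ be the closed set of $v$ at which $\mu_{K-1}\le\mu_K$. By Lemma 2, these are exactly the inversion-free members.

**Parts (i) and (ii).** Take $v<v'$ with $v'\in\mathcal I$. No type retreats, so $E_K\subseteq E'_K$. Lemma B.1(i) and Theorem 3(i) give

$$
\mu_{K-1}\le\mu'_{K-1}\le\mu'_K\le\mu_K.
$$

Thus $v\in\mathcal I$, and $b$ is nonincreasing on $\mathcal I$. Consequently $\Phi$ is strictly increasing there. By Lemma 2 and continuity, a zero-bonus equilibrium lies in the interior of $\mathcal I$.

If $\mathcal I=\mathbb R$, put $\Delta^\dagger=\infty$. Otherwise $\mathcal I=(-\infty,v^\dagger]$, and we put $\Delta^\dagger=\Phi(v^\dagger)>0$. Continuity gives $\mu_{K-1}=\mu_K$ at $v^\dagger$. A bonus has an inversion-free equilibrium exactly when it is at most $\Delta^\dagger$. This proves (ii), and Theorem 1 gives (i).

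**Finiteness.** By (1), every rating below $K$ has credibility at most $\bar\mu$. If $\bar\mu\le\pi$, then $\mu_K\ge\pi\ge\mu_{K-1}$, because posteriors average to $\pi$. Hence $\mathcal I=\mathbb R$. Conversely, as $\Delta\to\infty$, equilibria become clean and the cutoffs in (B.7) diverge. Then $\mu_K\to\pi$ and $\mu_{K-1}\to\bar\mu$, so $\Delta^\dagger<\infty$ if $\bar\mu>\pi$.

**Part (iii).** Put $k=K-1$. In $e$ we have $\mu_k=\max_i\mu_i$, and Lemma 2 gives $V_K>V_k$. Let $e'$ have $v'>v$, so that $\mu'_k\ge\mu_k$.

Suppose equality holds. Then $x'_k>x_k$ and $W_k=0=\min W$. No type enters $k$ or retreats from it, so $E'_k=E_k\cap\{\kappa\ge x'_k\}$. Removing an initial interval of positive weight thus leaves the average of the nondecreasing function $\beta_k$ unchanged. This forces $\beta_k$ to be constant on $(x_k,\infty)$.

That is impossible if $p$ is strictly increasing. It is also impossible if $k$ receives inflow. In that case $J_k(\kappa)$ contains a lower origin at some $\kappa>x_k$ and equals $\{k\}$ for large $\kappa$, and honest likelihood ratios are strictly ordered. Hence $\mu'_k>\max_i\mu_i$. At $t=\mu_k$, equation (3) gives $U'(t)>t-\pi=U(t)$. ∎

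### Proof of Corollary 1

Whenever returns are a common strictly increasing function of credibility, Lemma 2 makes credibility strictly increasing. This covers $e^0$ and the equilibria in (ii) and (iii). Theorem 1 gives the uniqueness of $e^0$ and claim (i). An equilibrium in (ii) is also an equilibrium for its own exposure schedule, which is nondecreasing. The equilibrium in (iii) is an equilibrium at $\rho$ for the increasing schedule $(\rho'-\rho)D(\mu'_k)$. Both claims follow from (i). ∎
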